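# The Limit of Policy Improvement in Smooth Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much a supervised learner must gain per round for smooth imitation learning to make progress. For policies that contract at rate $\gamma$ in the previous action, the analysis of SIMILE (Le et al., 2016) guarantees improvement once the supervised gain $\Delta$ exceeds $\gamma L\epsilon/(1-\gamma)$. Here $L$ is the Lipschitz constant of the loss and $\epsilon$ is the size of the update. We show that for Euclidean actions, with $\epsilon$ measured in root mean square, the exact threshold is $\gamma L\epsilon$. Above it, the fixed learning rate $1-\gamma^2$ lowers the roll-out loss by the whole surplus $\Delta-\gamma L\epsilon$. Below it, no reduction is fast. For every $\kappa<\gamma$, there are convex classes in which every policy above some loss level admits a gain exceeding $\kappa L\epsilon$ by a constant, yet reaching that level takes exponentially many rounds. The lower bound holds for scalar actions, constant contexts and randomized learners that may solve any convex supervised problem in each round.

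## 1. Introduction

Iterative reductions for imitation learning alternate between running a policy and training a new one on the states it visited. The new policy looks better on those states, but it visits different states when it is run. The gain seen in training must therefore be large enough to survive this shift.

Le, Kang, Yue and Carr (2016) quantified this for online sequence prediction with stable policies. Their algorithm, SIMILE, averages the old and new policies. Their Theorem 5.6 and Corollary 5.7 show that a suitable average improves the loss, for any horizon, whenever
$$\Delta>\frac{\gamma}{1-\gamma}\,L\epsilon. \tag{1}$$
Since $\Delta\le L\epsilon$ always holds, (1) is never met when $\gamma\ge1/2$, which includes heavily smoothed policies. For smaller $\gamma$, the guarantee can stop while the supervised learner still reports a constant gain. On the other hand, a fixed-point argument shows that a policy with no remaining gain always exists. It is natural to hope that a better learning rate, better feedback or data aggregation would find it.

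We determine how far the coefficient in (1) can be lowered:

- **It can be lowered to $\gamma$.** The effective horizon $1/(1-\gamma)$ disappears, and the learning rate need not be adaptive (Theorem 5.1).
- **No reduction can lower it further.** With any smaller coefficient, the number of rounds jumps from a constant to an exponential in the number of training episodes (Theorem 5.3). This is our main result.
- **Fast convergence leaves a residual.** The least supervised gain that a reduction can guarantee to leave after subexponentially many rounds is $\Theta(\gamma LR)$, where $R$ is the diameter of the action space (Corollary 5.4).

## 2. Problem Formulation

There are $n$ training episodes of length $T$, each with exogenous contexts $x_t$ and demonstrated actions $a_t^*$. Actions lie in a compact convex set $\mathcal A\subset\mathbb R^k$ of Euclidean diameter $R$. Starting from a fixed $a_0$, a policy produces $a_t=\pi(s_t)$, where $s_t=[x_t,a_{t-1}]$.

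The class $\Pi$ is convex, so that it contains the interpolations SIMILE forms, and is compact in the uniform norm. It satisfies Stability Condition 2 of Le et al.: for some $\gamma\in(0,1)$,
$$|\pi([x,a])-\pi([x,a'])|\le\gamma|a-a'|\qquad\text{for all }\pi\in\Pi,\ x,\ a,\ a'.$$

For an array of vectors indexed by episode and time, let $\|\cdot\|$ be the root mean square of their Euclidean norms. The loss $\mathcal L$ is a convex function of the action array and is $L$-Lipschitz for $\|\cdot\|$. This covers the average of any convex $L$-Lipschitz loss against the demonstration, and also the root mean squared error. With $s_t$ the states visited by $\pi$, put
$$\ell_\pi(\hat\pi)=\mathcal L\big((\hat\pi(s_t))_t\big),\qquad \Delta=\ell_\pi(\pi)-\ell_\pi(\hat\pi),\qquad \epsilon=\big\|(\hat\pi(s_t)-\pi(s_t))_t\big\|.$$
The goal is a policy in $\Pi$ with small roll-out loss $\ell_\pi(\pi)$. Le et al. define $\epsilon$ as a maximum over states, which is at least our $\epsilon$.

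### 2.1. Improvable Policies & Learning Reductions

**Definition 2.1 (Improvable policy).** For $\kappa\ge0$ and $\eta>0$, a policy $\pi\in\Pi$ is *$(\kappa,\eta)$-improvable* if some $\hat\pi\in\Pi$ has $\Delta\ge\kappa L\epsilon+\eta$.

This is a purely supervised property, since it does not refer to the roll-out of $\hat\pi$. It nevertheless controls the best roll-out loss.

**Proposition 2.2.** *Some $\pi\in\Pi$ has $\Delta\le0$ for all $\hat\pi\in\Pi$. Hence, if every policy with roll-out loss above $\ell_0$ is $(\kappa,\eta)$-improvable, some policy has roll-out loss at most $\ell_0$.*

We ask for which $\kappa$ such a policy can be found quickly.

**Definition 2.3 (Reduction).** A *reduction* is a randomized algorithm that knows the episodes and the loss, has unlimited computation, and accesses $\Pi$ through an oracle. In each *round* it submits a continuous convex function $\Phi$, with values in $[0,1]$, of a policy's actions at finitely many states. An oracle of precision $\tau$ returns a complete policy $\hat\pi\in\Pi$ with $\Phi(\hat\pi)\le\min_\Pi\Phi+\tau$. The reduction must finally output a member of $\Pi$.

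The states, labels and weights in a round are arbitrary. The model thus includes SIMILE with any learning rates and any virtual feedback, data aggregation, and methods that differentiate through the roll-out.

## 3. Related Work

**Iterative Learning Reductions.** Conservative policy iteration (Kakade & Langford, 2002) and SEARN (Daumé III et al., 2009) mix policies stochastically and train on the cost-to-go. DAgger (Ross et al., 2011) bounds regret averaged over rounds, which does not make any single policy optimal on its own states. Cheng & Boots (2018) show that the last iterate of value aggregation converges when a stability constant is below one, and that it can diverge otherwise. Their negative result concerns one algorithm.

**Hardness of Retraining.** The closest lower bound is for performative prediction (Perdomo et al., 2020). Anagnostides et al. (2026) prove that finding a stable point becomes PPAD-hard just beyond the regime where retraining is a contraction. They also prove an exponential lower bound on the number of risk minimizations. In that setting, the map from decisions to data can be designed to encode a hard problem. In ours, it must be the roll-out of a scalar contraction, which the learner can compute exactly and whose rate may be arbitrarily small.

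**Fixed-Point Lower Bounds.** Hirsch et al. (1989) proved an exponential query bound for Brouwer fixed points by hiding a long path, and Babichenko (2016) treated randomized algorithms. Rubinstein (2016) routed the path through codewords, so that every point the algorithm finds has some constant fraction of its coordinates displaced. An exact threshold needs *almost all* coordinates to be displaced, by nearly equal amounts and with a prescribed mean. Lemma 5.5 provides this.

**Borrowed Tools.** The path map in Lemma A.1 follows Hirsch et al. and Benyamini & Sternfeld (1983). Walking toward a vertex of the cube while tracking the squared norm comes from discrepancy theory (Bansal, 2010; Lovett & Meka, 2015). Revealing random directions a few at a time is the zero-chain argument (Nemirovski & Yudin, 1983; Carmon et al., 2020). The ball in the proof of Theorem 5.1 is a circle of Apollonius, familiar from the geometry of contractive operators (Ryu et al., 2022).

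## 4. Fixed-Rate Interpolation Algorithm

Algorithm 1 keeps the deterministic interpolation of SIMILE and changes two steps.

> **Algorithm 1.** Input: $\pi\in\Pi$ and $\eta>0$.
> 1. Roll out $\pi$ and record its states.
> 2. Train $\hat\pi\in\Pi$ to maximize $\Delta-\gamma L\epsilon$ within $\eta/2$.
> 3. If $\Delta-\gamma L\epsilon<\eta/2$, output $\pi$.
> 4. Otherwise set $\pi\leftarrow(1-\gamma^2)\hat\pi+\gamma^2\pi$ and return to Line 1.

**Training.** Line 2 is one round of precision $\eta/(4LR)$. Like the smooth feedback of Le et al., it balances closeness to the expert against closeness to the current roll-out.

**Policy Update.** The learning rate in Line 4 depends only on $\gamma$.

## 5. Theoretical Results

The proofs are in the supplementary material.

### 5.1. Policy Improvement

**Theorem 5.1 (Sharp Improvement).** *Let $\pi,\hat\pi\in\Pi$, let $0\le\beta\le1-\gamma^2$, and put $\pi'=\beta\hat\pi+(1-\beta)\pi$. Then*
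$$\ell_{\pi'}(\pi')-\ell_\pi(\pi)\le-\frac{\beta}{1-\gamma^2}\,(\Delta-\gamma L\epsilon).$$

**Corollary 5.2 (Fast Convergence).** *Within $2LR/\eta+1$ rounds, Algorithm 1 outputs a policy that is not $(\gamma,\eta)$-improvable. If every policy with roll-out loss above $\ell_0$ is $(\gamma,\eta)$-improvable, the output has roll-out loss at most $\ell_0$.*

The next example shows why interpolation stalls at $\gamma$. It is the building block of the lower bound.

**Example 5.1.** Let $\gamma$ be rational, $\mathcal A=[-1,1]$ and $a_0=0$, with loss $a+1$. Give episode $i$ a sign $e_i$, where the signs have mean $-\gamma$. For a small $u>0$, let $\pi(i,a)=\gamma e_ia$ and $\hat\pi(i,a)=\pi(i,a)+ue_i$. Then $\Delta=\gamma u$, and $\epsilon=u$ under either definition of $\epsilon$. The interpolated roll-out tends to $\beta ue_i/(1-\gamma e_i)$, whose mean over episodes is zero. So as $T\to\infty$, no learning rate gains anything.

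*Remark.* Theorem 5.1 uses Euclidean geometry. Take $[-1,1]^2$ with the maximum norm, $a_0=0$, loss $a^{(2)}$ and $\gamma\le1/2$. Let $\pi(a)=\gamma(a^{(1)},a^{(1)})$ and $\hat\pi=\pi+u(1-\gamma,-\gamma)$. The two sides of (1) are equal, and the interpolated roll-out tends to $(\beta u,0)$, again with no gain. Thus (1) is the right threshold for interpolation if all norms are allowed.

### 5.2. Exponential Lower Bound

Example 5.1 defeats a single update. Our main theorem defeats every reduction.

**Theorem 5.3 (Lower Bound).** *Fix $0\le\kappa<\gamma<1$. There are $\eta,c,T_0>0$ and a level $\ell_0$ such that the following holds for all $T\ge T_0$ and all large $n$.*

*Let $\mathcal A=[-A,A]$ with $A=\frac{1+\gamma}{1-\gamma}$, and let $a_0=0$. Episode $i$ has the constant context $i$, the expert always plays $-A$, and the loss is the mean absolute error, so $L=1$. There is a random class $\Pi$ as in Section 2, with an oracle of precision $\exp(-e^{cn})$, such that:*

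1. *Every policy in $\Pi$ with roll-out loss above $\ell_0$ is $(\kappa,\eta)$-improvable. In particular, $\min_{\pi\in\Pi}\ell_\pi(\pi)\le\ell_0$.*
2. *Every reduction using at most $e^{cn}$ rounds has probability at most $e^{-cn}$ of outputting a member of $\Pi$ with roll-out loss at most $\ell_0+\eta$.*

*One may take $\eta=c'\gamma(1-\gamma)$, where $c'>0$ depends only on $\kappa/\gamma$.*

The promise in Part 1 therefore leads to loss $\ell_0$ in $O(LR/\eta)$ rounds when $\kappa\ge\gamma$, and can require $e^{\Omega(n)}$ rounds when $\kappa<\gamma$. Neither $\eta$ nor $T_0$ depends on $n$. Setting $\kappa=0$ gives the following consequence.

**Corollary 5.4 (Residual Gain).** *For every $\gamma\in(0,1)$, Algorithm 1 reaches $\max_{\hat\pi}\Delta\le\gamma LR+\eta$ in $2LR/\eta+1$ rounds. For an absolute constant $c_*>0$, reaching $\max_{\hat\pi}\Delta<c_*\gamma LR$ with probability $1/2$ takes $e^{\Omega(n)}$ rounds in the worst case.*

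### 5.3. Smooth Rounding

For $u,v\in\mathbb R^n$, write $\bar u$ for the mean of the coordinates and $uv$ for the coordinatewise product. Put $\langle u,v\rangle=\overline{uv}$, $\|u\|_1=\overline{|u|}$ and $\|u\|_2^2=\langle u,u\rangle$.

To place Example 5.1 at every policy, we need a vector of signs that varies smoothly with the policy. A continuous self-map of the cube that preserves its faces is onto, so it cannot send every point near a vertex. The exceptional points can, however, be hidden.

**Lemma 5.5 (Smooth Rounding).** *For every $\alpha\in(0,1/4)$ there are $K\ge1$ and $c_1>0$ such that, for all large $n$, there is a random smooth map $Q:[-1,1]^n\to[-1,1]^n$ with these properties:*

1. *$\overline{Q(z)}=\bar z$.*
2. *$1-Q_i(z)\le K(1-z_i)$ and $1+Q_i(z)\le K(1+z_i)$.*
3. *$\big\|\frac{d^2}{dt^2}Q(z+th)\big\|_1\le K\|h\|_2^2$ along every segment in the cube.*
4. *Call $z$ exceptional if $\|Q(z)\|_1<1-2\alpha$. A randomized algorithm that evaluates $Q$ and its Jacobian at no more than $e^{c_1n}$ points evaluates an exceptional point with probability at most $e^{-c_1n}$.*

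### 5.4. Hard Policy Class

Put $b=(\gamma-\kappa)/2$, $\theta=\kappa+b$ and $\alpha=b/(8\gamma)$. Take $Q$ and $K$ from Lemma 5.5, and set
$$\rho=\frac{(1-\gamma)\alpha}{K},\qquad \eta=\frac{\rho b}{8},\qquad T_0=\frac{4}{\eta^2(1-\gamma^2)},\qquad \phi(a)=\sqrt{a^2+\eta^2}.$$
A policy is specified by a vector $v\in\mathbb R^n$ and the law $\mu$ of a random vector $Z\in[-1,1]^n$. With $z=\mathbb EZ$, define
$$\pi_{\mu,v}(i,a)=z_i+v_i+\gamma\,\mathbb E\,\phi(a-Z_i).$$
The class $\Pi$ consists of those policies whose parameters satisfy:

- **(C1)** $\bar z\ge\theta$ and $\bar v=-\rho\bar z$;
- **(C2)** $\pi_{\mu,v}(i,-1)\ge-1$ and $\pi_{\mu,v}(i,1)\le1$ for all $i$;
- **(C3)** $\|v+\rho Q(z)\|_1\le\rho K\,\mathbb E\|Z-z\|_2^2$.

Constraint (C3) makes $v/\rho$ resemble the signs in Example 5.1. The variance on its right side makes the constraint convex. A policy cannot exploit this slack, because spreading out $Z$ raises its actions and hence its loss.

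Each map $\pi_{\mu,v}(i,\cdot)$ is $\gamma$-Lipschitz, and by (C2) its fixed point $y_i$ lies in $[-1,1]$. We call $y$ the *rest point* of the policy.

**Lemma 5.6 (Convexity and Oracle).** *$\Pi$ satisfies the assumptions of Section 2. For $\tau\le1/2$, a round of precision $\tau$ can be answered with $O(n\log(1/\tau))$ evaluations of $Q$ and its Jacobian. The implied constant depends only on $\kappa$ and $\gamma$.*

**Lemma 5.7 (Apparent Progress).** *Every $\pi\in\Pi$ satisfies $|\ell_\pi(\pi)-A-\bar y|\le\eta/2$. If $\bar y\ge\theta$, then $\pi$ is $(\kappa,4\eta)$-improvable.*

**Lemma 5.8 (No Actual Progress).** *If $(\mu,v)$ satisfies (C1)–(C3) and $z$ is not exceptional, then $\bar y\ge\theta+4\eta$.*

*Remark (Variants).* Theorem 5.3 survives three changes.

- **Low curvature.** The policies have curvature at most $\gamma/\eta$. Dilating the action space by a constant makes them $H$-state-smooth, in the sense of Le et al., for any given $H>0$.
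- **Squared error.** Any larger $A$ may be used. The actions compared in Lemma 5.7 lie in $[-4,4]$, where root mean squared error and mean absolute error differ by $O(1/A)$. The proof tolerates a difference of $\eta/2$.
- **Maximum update size.** One may define $\epsilon$ as the maximum over the steps with $2\gamma^t\le\eta$. We do not claim the exact threshold for a maximum that also includes the initial transient.

## 6. Conclusion

For Euclidean actions, supervised gains lift efficiently to roll-out gains exactly when their coefficient reaches the contraction rate $\gamma$. Deterministic interpolation at rate $1-\gamma^2$ attains this threshold, and no other reduction improves on it.

The lower bound is a worst-case statement about learners that stay in the class and access it through supervised training. Its constants are small, and we have not optimized them. It remains open whether the same threshold governs running time for explicitly described classes.

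---

# Supplementary Material

## A. Detailed Proofs

### A.1. Proof of Proposition 2.2

The function $\ell_\pi(\hat\pi)$ is jointly continuous and is convex in $\hat\pi$. So the correspondence $\pi\mapsto\arg\min_{\hat\pi\in\Pi}\ell_\pi(\hat\pi)$ has a closed graph and nonempty convex values. On a nonempty compact convex subset of a normed space, such a correspondence has a fixed point (Glicksberg, 1952). At the fixed point, $\Delta\le0$ for every $\hat\pi$. ∎

### A.2. Proof of Theorem 5.1 and Corollary 5.2 – sharp improvement

Let $\mathbf a$ and $\mathbf a'$ be the roll-outs of $\pi$ and $\pi'$, with states $s_t$ and $s'_t$. Put $d=\mathbf a'-\mathbf a$ and $u_t=\hat\pi(s_t)-\pi(s_t)$, so that $\|u\|=\epsilon$. Then
$$|d_t-\beta u_t|=|\pi'(s'_t)-\pi'(s_t)|\le\gamma|d_{t-1}|,\qquad d_0=0.$$
Squaring and averaging gives $\|d-\beta u\|^2\le\gamma^2\|d\|^2$. Let $\lambda=\beta/(1-\gamma^2)\in[0,1]$. Expanding and dividing by $1-\gamma^2$ gives
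$$\|d\|^2-2\lambda\langle d,u\rangle+\lambda^2(1-\gamma^2)\epsilon^2\le0,$$
which says that $\|d-\lambda u\|\le\lambda\gamma\epsilon$. Since $\mathcal L$ is Lipschitz and convex,
$$\mathcal L(\mathbf a')\le\mathcal L(\mathbf a+\lambda u)+\lambda\gamma L\epsilon\le\mathcal L(\mathbf a)-\lambda\Delta+\lambda\gamma L\epsilon.$$
This proves the theorem.

Each update in Algorithm 1 therefore lowers the roll-out loss by at least $\eta/2$, and the loss varies by at most $LR$. When the algorithm stops, every $\hat\pi\in\Pi$ has $\Delta-\gamma L\epsilon<\eta$. ∎

### A.3. Proof of Lemma 5.5 – smooth rounding

We first construct a vector field on $\mathbb R^{N+1}$, with indices $0,\dots,N$. On this space $|\cdot|_p$ and the dot product are unnormalized. Call an index $j$ *active* at $\chi$ if $|\chi_j|>1/2$.

**Lemma A.1.** *For all $r,X\ge1$ there is $C$ such that, for every $N\ge2$, there is a smooth $W:\mathbb R^{N+1}\to\mathbb R^{N+1}$ with $|W|_1\le1$ and the following properties at every $\chi$.*

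*(a) On a neighborhood of $\chi$, setting to zero any coordinates that are inactive at $\chi$ leaves $W$ unchanged. On that neighborhood, $W$ is supported on index $0$ and the indices within distance $3$ of an index active at $\chi$.*

*(b) If at most $r$ indices are active, the first and second partial derivatives of $W$ at $\chi$ are bounded by $C$.*

*(c) Suppose in addition that $|\chi|_\infty\le X$ and that $N-1$ and $N$ are inactive. Then either $W\cdot\chi\ge1/2$, or both $W\cdot\chi\ge-2$ and $|W|_\infty\ge1/200$.*

*Proof.* Let $P(s)=\sum_j(1-|s-j|)_+\mathbf e_j$, for $0\le s\le N$, be the polygonal path through the basis vectors. Extend it by $P(s)=\mathbf e_0$ for $s<0$ and $P(s)=\mathbf e_N$ for $s>N$. For $q\in\mathbb R^{N+1}$, let $D=20\min_s|q-P(s)|_\infty$.

If $D\le3$, then $q$ is within $0.15$ of an edge $[\mathbf e_j,\mathbf e_{j+1}]$. So $\max(q_j,q_{j+1})\ge0.35$, and all other coordinates are at most $0.15$. Hence
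$$s(q)=\frac{\sum_l l\,(q_l-0.2)_+}{\sum_l(q_l-0.2)_+}\in[j,j+1].$$
Near $q$, only the terms $j$ and $j+1$ contribute and the denominator exceeds $1/8$. Thus $s$ is locally Lipschitz with an absolute constant. Define
$$f(q)=\begin{cases}P(s+2),&D\le1,\\ P(s+6-4D),&1\le D\le2,\\ (3-D)P(s-2)+(D-2)\mathbf e_0,&2\le D\le3,\\ \mathbf e_0,&D\ge3.\end{cases}$$
The cases agree where they overlap. So $f$ maps into the probability simplex and is Lipschitz from $|\cdot|_\infty$ to $|\cdot|_1$ with an absolute constant. Apart from index $0$, its support lies within distance $3$ of the support of $q$.

**Claim.** If $q_{N-1}=q_N=0$, then $|q-f(q)|_\infty\ge1/20$.

In the second and fourth cases, and in the third case with $j=0$, the point $f(q)$ lies on the path while $D\ge1$. This gives the claim. In the third case with $j\ge1$, the vector $f(q)$ vanishes at $j$ and $j+1$. The same is true in the first case, since the hypothesis forces $j\le N-2$. In these last two situations the distance is at least $0.35$, and the claim is proved.

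Now put
$$q_j=\operatorname{sgn}(\chi_j)(|\chi_j|-1)_+,\qquad V=q-f(q),\qquad W^0(\chi)=\frac{V}{\max(1,|V|_1)}.$$
We have $q\cdot\chi=|q|_1+|q|_2^2$ and $f(q)\cdot\chi\le1+|q|_\infty$. Since $|q|_2^2-|q|_\infty\ge-1/4$, it follows that $V\cdot\chi\ge|q|_1-5/4$. Also $|V|_1\le|q|_1+1$. Under the hypotheses of (c), there are two cases:

- If $|q|_1\ge4$, then $W^0\cdot\chi\ge0.55$.
- If $|q|_1<4$, then $W^0\cdot\chi\ge-5/4$, and the claim gives $|W^0|_\infty\ge1/100$.

Finally, let $W(\chi)=\mathbb E\,W^0(\chi+\delta U)$, where $\delta\le1/4$ and the $U_j$ are independent with a fixed smooth density supported in $[-1,1]$.

On the $|\cdot|_\infty$-ball of radius $1/2$ around $\chi$, every index inactive at $\chi$ has $q_j=0$. This proves (a). If at most $r$ indices are active, then on this ball $W^0$ is a bounded function of at most $r$ variables, with Lipschitz constant $O(r)$. Thus the derivatives of $W$ are bounded in terms of $r$ and $\delta$, and $|W-W^0|_1=O(r\delta)$ at $\chi$. Choosing $\delta$ to make this error at most $1/(200X)$ proves (b) and (c). ∎

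*Proof of Lemma 5.5.* Set
$$\zeta=\frac{\alpha}{128}\Big(\frac{\alpha^3}{3200}\Big)^2,\qquad r=\lceil32/\zeta^2\rceil,\qquad M=\lceil4/\zeta\rceil,\qquad N=\lceil e^{c_0n}\rceil,$$
where $c_0>0$ is sufficiently small in terms of $\alpha$. Take $W$ from Lemma A.1 with $X=2/\zeta$.

**Codewords.** Draw $\xi_0,\dots,\xi_N$ independently and uniformly from $[-1,1]^n$. With probability $1-e^{-\Omega(n)}$, both of the following hold.

- **(P1)** $|\langle\xi_j,\xi_l\rangle|\le\zeta^2/32$ whenever $j\ne l$.
- **(P2)** For every $w\ne0$ with at most $7r+1$ nonzero entries and every real $t$, at most $\alpha n/4$ coordinates of $\sum_jw_j\xi_j$ lie within $\alpha|w|_\infty/8$ of $t$.

Property (P1) follows from Hoeffding's inequality and a union bound. For (P2), each coordinate falls in the stated interval with probability at most $\alpha/8$, as one sees by conditioning on all terms except one with the largest weight. For a fixed support, these events are slabs in $\mathbb R^{7r+1}$, a class of VC dimension $O(r)$. The Vapnik–Chervonenkis inequality bounds the failure probability by $n^{O(r)}e^{-\Omega(\alpha^2n)}$. There are at most $(N+1)^{7r+1}$ supports to consider, so the union bound succeeds for small $c_0$.

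The map $Q$ is built from codewords conditioned on (P1) and (P2).

**The map.** For $g\in[-1,1]^n$, let $\omega=1-g^2$ and define
$$B_gu=\omega\,(\bar\omega\,u-\overline{\omega u}).$$
The operator $B_g$ is self-adjoint, its outputs have mean zero, and $|B_gu|\le2\omega$ coordinatewise for $u\in[-1,1]^n$. One *step* maps $g$ to $g^+$, where
$$\chi_j=\langle\xi_j,B_gg\rangle/\zeta,\qquad u=\sum_jW_j(\chi)\,\xi_j,\qquad g^+=g+\tfrac14B_gu.$$
Let $Q(z)$ be the result of $M$ steps starting from $z$.

Clearly $|\chi|_\infty\le2/\zeta$. Suppose $m\ge1$ indices are active, and sum their codewords with the signs of the $\chi_j$. Cauchy–Schwarz and (P1) give
$$m\zeta/2\le2\sqrt{m+m^2\zeta^2/32}.$$
Hence $m\le r$, and $W$ locally has at most $7r+1$ nonzero entries.

**Properties 1 and 2.** A step preserves the mean. Since $u\in[-1,1]^n$, it also satisfies $|g_i^+-g_i|\le\omega_i/2\le1-|g_i|$. So $g^+$ lies in the cube and $1\pm g_i^+\le2(1\pm g_i)$. Any $K\ge2^M$ suffices.

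**Property 3.** Fix a segment $z+th$ in the cube. Call a curve $p(t)\in\mathbb R^n$ *tame* if
$$\max_i|p_i|=O(1),\qquad\|p'\|_2=O(\|h\|_2),\qquad\|p''\|_1=O(\|h\|_2^2),$$
with constants depending only on $\alpha$. Scalars count as constant vectors.

The segment itself and the codewords are tame. Sums of boundedly many tame curves are tame, as are their means. Products are tame by the product rule and Cauchy–Schwarz. So if $g$ is tame, each $\chi_j$ is tame. By Lemma A.1(a,b), each $W_j(\chi)$ is locally a function of at most $r$ tame scalars with bounded first and second derivatives, and is therefore tame. At most $7r+1$ of them are locally nonzero, so $u$ and $g^+$ are tame. Induction over the $M$ steps gives Property 3.

**Progress toward a vertex.** Consider a step at which $N-1$ and $N$ are inactive. The quantity $\bar\omega=1-\|g\|_2^2$ decreases by
$$\|g^+\|_2^2-\|g\|_2^2=\frac\zeta2\,W\cdot\chi+\frac1{16}\|B_gu\|_2^2. \tag{2}$$
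By Lemma A.1(c), this is at least $-\zeta$. We show that it is at least $\zeta/4$ when $\bar\omega\ge\alpha$.

This is immediate if $W\cdot\chi\ge1/2$. Otherwise $|W|_\infty\ge1/200$. Write $B_gu=\bar\omega\,\omega\,(u-t)$ with $t=\overline{\omega u}/\bar\omega$. At least $\alpha n/2$ coordinates have $\omega_i\ge\alpha/2$. By (P2), at least $\alpha n/4$ of these also have $|u_i-t|\ge\alpha/1600$. Therefore
$$\|B_gu\|_2^2\ge\frac\alpha4\Big(\frac{\alpha^3}{3200}\Big)^2=32\zeta,$$
and (2) is at least $\zeta$.

By induction, $\bar\omega\le\max(2\alpha,\,1-m\zeta/4)$ after $m$ such steps. So if $N-1$ and $N$ are inactive at all $M$ steps, then $\|Q(z)\|_1\ge\|Q(z)\|_2^2\ge1-2\alpha$, and $z$ is not exceptional.

**Property 4.** First use unconditioned codewords, and fix the algorithm's random bits. Suppose it makes at most $N/(3M)$ evaluations, and number all their steps consecutively.

Consider a *truncated run* in which step $m$ replaces $\chi_j$ by zero for all $j>3(m-1)$. By Lemma A.1(a), the value and Jacobian of this step use only $\xi_0,\dots,\xi_{3m}$. So the vector $B_gg$ entering step $m$ is independent of every $\xi_j$ with $j>3(m-1)$. For each such pair $(m,j)$, Hoeffding's inequality gives
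$$\Pr\big[\,|\langle\xi_j,B_gg\rangle|>\zeta/2\,\big]\le2e^{-n\zeta^2/32}.$$
There are at most $N^2$ pairs, so for small $c_0$ none of these events occurs, except with probability $e^{-\Omega(n)}$.

In that case the truncation removes only inactive coordinates. By Lemma A.1(a) and induction, the true and truncated runs then have the same values and Jacobians. All active indices are at most $N-3$, so no evaluated point is exceptional. Conditioning on (P1) and (P2) at most doubles the failure probability. Property 4 follows for small $c_1$. ∎

### A.4. Proof of Lemma 5.7 – apparent progress

**Witness policies.** For any $y\in[-1,1]^n$ with $\bar y\ge\theta$, let $\hat\pi_y$ be the policy with $Z\equiv y$ and $v=-\rho Q(y)$. It satisfies (C1) by Property 1, and (C3) with both sides zero. Property 2, together with $\rho K\le1-\gamma$ and $\eta\le\rho$, gives
$$\hat\pi_y(i,1)\le y_i-\rho+\rho K(1-y_i)+\gamma(1-y_i)+\eta\le1,$$
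$$\hat\pi_y(i,-1)\ge y_i+\rho-\rho K(1+y_i)\ge-1.$$
So (C2) holds and $\hat\pi_y\in\Pi$.

**Loss.** Let $\pi\in\Pi$ have rest point $y$. In episode $i$, its actions satisfy $|a_t-y_i|\le\gamma^t$. For $T\ge T_0$, the root mean square of $\gamma^t$ over $1\le t\le T$ is at most $\eta/2$. The loss of an action $a$ is $a+A$, which proves the first assertion.

**Gain.** Suppose $\bar y\ge\theta$. Since $\hat\pi_y(i,y_i)-y_i=-\rho Q_i(y)+\gamma\eta$, we have
$$\big|\hat\pi_y(i,a_{t-1})-a_t+\rho Q_i(y)\big|\le\eta+2\gamma^t.$$
The right side has root mean square at most $2\eta$. Using $\overline{Q(y)}=\bar y\ge\theta$, we obtain
$$\Delta\ge\rho\theta-2\eta,\qquad\epsilon\le\rho+2\eta.$$
Therefore $\Delta-\kappa\epsilon\ge\rho b-4\eta=4\eta$. ∎

### A.5. Proof of Lemma 5.8 – no actual progress

Put $d=y-z$ and $p_i=\mathbb E\,\phi(y_i-Z_i)$. The fixed-point equation reads $d=v+\gamma p$, and Jensen's inequality gives $|d_i|\le p_i$. Note that
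$$p-\gamma d-v=(1+\gamma)(p-d)\ge0,\qquad p-\gamma d+v=(1-\gamma)(p+d)\ge0.$$
Hence $p-\gamma d\ge|v|$, and so, coordinatewise,
$$(1-\gamma^2)\,d=v+\gamma(p-\gamma d)\ge v+\gamma|v|. \tag{3}$$

Suppose for contradiction that $\bar y<\theta+4\eta=\theta+\rho b/2$. By (C1),
$$\gamma\bar p=\bar y-(1-\rho)\bar z\le\rho\theta+\rho b/2\le\gamma\rho.$$
Both $Z$ and $y$ lie in the cube, so
$$\mathbb E\|Z-z\|_2^2\le\mathbb E\|Z-y\|_2^2\le2\,\mathbb E\|Z-y\|_1\le2\bar p\le2\rho.$$
Since $z$ is not exceptional, (C3) now gives
$$\|v\|_1\ge\rho(1-2\alpha-2K\rho)\ge\rho(1-4\alpha).$$
Average (3), using $\bar v=-\rho\bar z$, $\gamma=\theta+b$ and $4\alpha\gamma=b/2$:
$$(1-\gamma^2)\,\bar d\ge\rho b/2-\rho(\bar z-\theta).$$
Because $\rho\le1-\gamma^2$ and $\bar z\ge\theta$, this yields
$$(1-\gamma^2)(\bar y-\theta)\ge\rho b/2+(1-\gamma^2-\rho)(\bar z-\theta)\ge4\eta,$$
a contradiction. ∎

### A.6. Proof of Lemma 5.6 – convexity and the oracle

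**The class.** Every policy satisfying (C2) maps $\mathcal A$ into itself, because
$$|\pi(i,a)|\le|y_i|+\gamma|a-y_i|\le1+\gamma(A+1)\le A.$$
The policy is affine in $(\mu,v)$, and (C1) and (C2) are linear constraints. They imply $|v_i|\le5$, since $v=d-\gamma p$ in the notation of Section A.5.

Let $m=\mathbb E\|Z\|_2^2$. The vector $w=(z,v,m)\in\mathbb R^{2n+1}$ is affine in $(\mu,v)$. Constraint (C3) says $\Gamma(w)\le0$, where
$$\Gamma(w)=\max_{e\in\{\pm1\}^n}\Big\{\langle e,v+\rho Q(z)\rangle+\rho K\big(\|z\|_2^2-m\big)\Big\}.$$
Consider a direction whose $z$-component is $h$. By Property 3, each function in braces has second derivative at least $\rho K\|h\|_2^2$ in that direction. So $\Gamma$ is convex, and hence so is $\Pi$. The feasible parameters form a compact set when $\mu$ carries the weak topology, and $\Pi$ is its continuous image.

**Volume of the feasible set.** Let $\Omega$ be the set of vectors $w$ allowed by (C1) and (C2). It is compact and convex, and does not depend on $Q$. Let $\Omega_0=\{w\in\Omega:\Gamma(w)\le0\}$.

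We have $\Gamma\le6$ on $\Omega$. The witness policies for $y=\mathbf 1$ and $y=\theta\mathbf 1$ have $\Gamma=0$. By the second-derivative bound, their midpoint has $\Gamma\le-\rho K(1-\theta)^2/8$. Shrinking $\Omega$ toward this midpoint by a constant factor $t_*>0$ therefore gives a subset of $\Omega_0$. Measuring volume in the affine hull of $\Omega$,
$$\operatorname{vol}\Omega_0\ge t_*^{\,2n+1}\operatorname{vol}\Omega.$$

**Answering a round.** Given $\Phi$, let $\tilde\Phi(w)$ be its minimum over all parameters that satisfy (C1) and (C2) and have image $w$. This function is convex, takes values in $[0,1]$, and does not depend on $Q$. Its minimum over $\Omega_0$ equals $\min_\Pi\Phi$ and is attained at some $w^*$.

Run the center-of-gravity method starting from $\Omega$. At the centroid of the remaining set, cut with a subgradient of $\Gamma$ if $\Gamma>0$, and with a subgradient of $\tilde\Phi$ otherwise. If the latter subgradient is zero, the centroid is optimal and we stop. Each iteration needs one evaluation of $Q$ and its Jacobian.

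A halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume (Grünbaum, 1960). So after $O(n\log(1/\tau))$ iterations, some point of $(1-\tau)w^*+\tau\Omega_0$ has been removed. That point is feasible and is within $\tau$ of optimal. Cuts from $\Gamma$ remove no feasible points. It was therefore removed at a feasible centroid with no larger value of $\tilde\Phi$. The oracle returns a policy attaining $\tilde\Phi$ at the best feasible centroid. ∎

### A.7. Proof of Theorem 5.3 and Corollary 5.4 – main lower bound

Take $\ell_0=A+\theta+\eta$. If $\ell_\pi(\pi)>\ell_0$, Lemma 5.7 gives $\bar y>\theta$, so $\pi$ is $(\kappa,\eta)$-improvable. Together with Proposition 2.2, this proves Part 1.

Now suppose that $\pi\in\Pi$ has $\ell_\pi(\pi)\le\ell_0+\eta$. Lemma 5.7 gives $\bar y<\theta+4\eta$, so $z$ is exceptional by Lemma 5.8. Moreover, the policy determines $z$. Indeed, $\pi(i,\cdot)$ has a unique real-analytic extension to $\mathbb R$, and this extension satisfies $\pi(i,-a)-\pi(i,a)\to2\gamma z_i$ as $a\to\infty$.

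Let $c=c_1/3$ and $\tau=\exp(-e^{cn})$, and use the oracle of Lemma 5.6. Simulate a reduction with at most $e^{cn}$ rounds. If its output has the form $\pi_{\mu,v}$, evaluate $Q$ at the corresponding $z$. For large $n$, the total number of evaluations is $O(ne^{2cn})\le e^{c_1n}$. Whenever the reduction succeeds, the last point evaluated is exceptional. By Property 4, this has probability at most $e^{-c_1n}$, which proves Part 2.

Finally, $\eta=\gamma(1-\gamma)\alpha^2/K$, and both $\alpha$ and $K$ depend only on $\kappa/\gamma$.

The upper bound in Corollary 5.4 follows from Corollary 5.2 and $\epsilon\le R$. For the lower bound, apply Theorem 5.3 with $\kappa=0$ and contraction rate $\min(\gamma,1/2)$. Then $L=1$, $R\le6$ and $\eta\ge c'\gamma/4$ for an absolute constant $c'$. By Part 1, a policy with $\max_{\hat\pi}\Delta<\eta$ has roll-out loss at most $\ell_0$, so Part 2 applies. ∎
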